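\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.75in,columnsep=0.25in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lgen}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{^{\!\top}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\convp}{\xrightarrow{\,\mathbb{P}\,}}
\newcommand{\convd}{\xrightarrow{\,d\,}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Weak-form Instrumental-Variable Estimation for SDEs:\\
A Short Proof of Consistency and Asymptotic Normality}
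\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\twocolumn[
\begin{@twocolumnfalse}
\maketitle
\begin{abstract}
Weak-form regression recovers the drift of a stochastic differential equation
from one noisy trajectory, provided each time window is instrumented by an
earlier one. Ruzayqat, Bortz, and Duki\'c introduced this estimator,
\textsc{WAIVES}, and derived its consistency and asymptotic normality from an
expansion of the residual, a mixing inequality, and limit theorems for
triangular arrays. We give a proof that uses none of these. It compares the
observed score of each window with its continuous-time version. The differences
are orthogonal once their conditional means are removed, and each conditional
mean is the instrument times a Riemann sum of an exact derivative. The
continuous-time scores add up to a single It\^o integral, whose normal limit
follows in a few lines from the ergodic theorem. No mixing rate or ellipticity
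is needed. The original theorems presuppose a first-order quadrature error; we
prove the required bound for reversible diffusions and, under moment conditions,
for irreversible ones. An example shows that their tacit integrability
assumption on the diffusion coefficient cannot be dropped.
\end{abstract}
\vspace{1.2em}
\end{@twocolumnfalse}
]

\section{Introduction}

Weak-form methods fit a differential equation by integrating it against
compactly supported test functions, so that the data are never
differentiated~\cite{MB,BMD}. For a stochastic differential equation (SDE) the
resulting regression is endogenous, because the regressors of a time window
depend on the Brownian increments that make up its error. Least squares is then
inconsistent~\cite{EH,RBD}. Eshwar and Honnavar~\cite{EH} avoid the problem with
test functions of the state. Ruzayqat, Bortz, and Duki\'c~\cite{RBD} keep test
functions of time and take instrumental variables from earlier windows. Their
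main result, Theorems~1 and~2 of~\cite{RBD}, is that this estimator, called
\textsc{WAIVES}, is consistent and asymptotically normal as the record grows and
the sampling step shrinks.

Related estimators have a well-developed limit theory. Hansen's generalized
method of moments (GMM)~\cite{Hansen} treats a fixed stationary ergodic
sequence, and moment conditions for exactly observed diffusions are constructed
in~\cite{BS,HS}. For noisy observations, Favetto~\cite{Favetto} and Nakakita and
Uchida~\cite{NU} use local means over blocks of vanishing length. Neither theory
applies directly to \textsc{WAIVES}. Its windows have fixed length, while its
summands change with the sampling step and so form a triangular array.

The proof in~\cite{RBD}, the only one we know of, works with that array. It
expands the residual into a stochastic integral, two noise perturbations, and a
remainder, and examines the correlation of each with the instrument. It obtains
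a law of large numbers from Davydov's covariance inequality and a summable
mixing rate. It then checks the conditional-variance and Lindeberg conditions of
the central limit theorem for martingale arrays.

Here we remove the array. One inequality, Eq.~\eqref{eq:key}, replaces the
observed scores by continuous-time scores that do not depend on the sampling
step, and these are handled by Birkhoff's ergodic theorem and It\^o's formula.
We quote no central limit theorem and use no result of~\cite{RBD}.

The individual devices are known. Azencott, Ren, and Timofeyev~\cite{ART} prove
consistency by comparing empirical moments with unobservable counterparts.
Centering summands at their conditional means is Doob's decomposition, a routine
step in inference for diffusions~\cite{GJ}. The normal limit of an It\^o
integral is classical~\cite{Kutoyants}, and we include the usual
exponential-martingale proof. The efficiency bound is that of~\cite{Hansen}.
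Riemann sums of Markov processes have been estimated through the transition
semigroup in~\cite{GK,AC}. Our contribution is the reduction that lets these
elementary steps give the whole result.

\section{The weak form and its instruments}

\subsection{Model}

Let $W$ be a Brownian motion for a filtration $(\F_t)$. A continuous adapted
process $X$ in $\R^d$ and its observations at the times $t_n=n\Delta$ satisfy
\begin{align}
\dd X_t&=f(X_t)\dd t+\sigma(X_t)\dd W_t,\label{eq:state}\\
Y_n&=X_{t_n}+\eta_n.\label{eq:obs}
\end{align}
The drift is $f=g\theta$, where the columns of the $d\times p$ matrix $g(x)$ are
known candidates and $\theta\in\R^p$ is unknown. The errors $\eta_n$ are i.i.d.\
$\mathcal N(0,R)$ and independent of $\F_\infty$.

By a \emph{term} we mean a coordinate function, an entry of $g$, or any further
scalar function used in the instruments. As in the theorems of~\cite{RBD}, $R$
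is known and every term $h$ has an exact Gaussian deconvolution $\wt h$, that
is,
\begin{equation}\label{eq:deconv}
\E\bigl[\wt h(x+\eta_0)\bigr]=h(x)\qquad\text{for all }x.
\end{equation}
For a coordinate, $\wt h=h$. We write $\pi$ for the law of $X_0$, $|\cdot|$ for
the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm.

\subsection{Continuous-time quantities}

The target windows are $[a_k,a_k+T_w]$, where $a_k=a_1+(k-1)\ell$ and
$\ell\ge T_w$. This geometry is fixed, and $\Delta$ tends to zero through common
divisors of $a_1$, $\ell$, and $T_w$. For a continuous weight $w$ supported in
$[-a_1,T_w]$, put
\[
I_k(w,h)=\int w(t-a_k)\,h(X_t)\dd t .
\]
Let $\phi$ be a $C^2$ test function that vanishes outside $(0,T_w)$. It may be
scalar, or matrix valued with $d$ columns; the latter covers banks of test
functions and the fitting of a single equation. The response and the regressors
are $b_k=I_k(-\phi',\mathrm{id})$ and $A_k=I_k(\phi,g)$. Integration by parts in
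Eq.~\eqref{eq:state} gives
\begin{equation}\label{eq:weak}
b_k-A_k\theta=\varepsilon_k:=\int\phi(t-a_k)\,\sigma(X_t)\dd W_t .
\end{equation}
The instrument $Z_k$ is a matrix with as many rows as $A_k$ and with $m\ge p$
columns. Each entry has the form $I_k(\psi,h)$, for a term $h$ and a weight
$\psi$ that vanishes on $[0,\infty)$. Any gap and any number of preceding
instrument windows are thus allowed. The \emph{score} of window $k$ is
$\xi_k=Z_k\T(b_k-A_k\theta)=Z_k\T\varepsilon_k$.

\subsection{Observed quantities}

A hat on $b_k$, $A_k$, $Z_k$, or $\xi_k$ means that every integral $I_k$ has
been replaced by the debiased grid sum
\[
\wh I_k(w,h)=\Delta\sum_n w(t_n-a_k)\,\wt h(Y_n).
\]
Given $K$ windows, let $\wh Q=K^{-1}\sum_{k\le K}\wh Z_k\T\wh A_k$. Let
$\wh\Omega$ be a weight matrix converging in probability to a fixed positive
definite $\Omega$, and put
$\wh B=(\wh Q\T\wh\Omega\wh Q)^{-1}\wh Q\T\wh\Omega$. The \textsc{WAIVES}
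estimator is $\wh\theta=\wh B\,K^{-1}\sum_{k\le K}\wh Z_k\T\wh b_k$, defined
arbitrarily if the inverse does not exist. For $m=p$ we have
$\wh B=\wh Q^{-1}$, the exactly identified case, and for $m>p$ this is the GMM
estimator. Since $\wh B\wh Q$ is the identity,
\begin{equation}\label{eq:error}
\wh\theta-\theta=\wh B\,\frac1K\sum_{k\le K}\wh\xi_k .
\end{equation}
The \emph{quadrature error} $\rho_k$ is defined through the residual that
noise-free observations would give,
\begin{multline}\label{eq:rho}
\varepsilon_k+\rho_k=-\Delta\sum_n\bigl[\phi'(t_n-a_k)X_{t_n}\\
+\phi(t_n-a_k)f(X_{t_n})\bigr].
\end{multline}
It enters our argument only through
\[
r_k=\wh Z_k\T\,\E[\rho_k\mid\F_{a_k}].
\]

\section{Limit theory without arrays}

\subsection{Consistency and asymptotic normality}

Consistency rests on three conditions.
\begin{description}
\item[(C1) Ergodicity.] $X$ is stationary, and its time shift by $\ell$ is
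ergodic.
\item[(C2) Second moments.] $\sigma(X_0)\in L^2$, and $\wt h(Y_0)\in L^2$ for
every term $h$.
\item[(C3) Relevance.] $Q=\E[Z_1\T A_1]$ has rank $p$.
\end{description}
Asymptotic normality uses two more. Both are premises of~\cite{RBD}
(Section~\ref{sec:relation}), and Proposition~\ref{prop:quad} derives them from
properties of the model.
\begin{description}
\item[(C4) Score covariance.] $\Sigma=\Var(\xi_1)$ is finite, and
$\Var(\wh\xi_1)\to\Sigma$ as $\Delta\to0$.
\item[(C5) First-order quadrature.] $\sup_k\|r_k\|_1=O(\Delta)$.
\end{description}

Each grid sum converges in $L^2$ to its integral, so hats can be dropped from
averages of products, uniformly in $K$. This gives consistency. At the scale
$\sqrt K$, hats can be dropped because
\begin{multline}\label{eq:key}
\Bigl\|\frac1{\sqrt K}\sum_{k\le K}(\wh\xi_k-\xi_k)\Bigr\|_1\\
\le\|\wh\xi_1-\xi_1\|_2+\sqrt K\,\sup_k\|r_k\|_1 .
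\end{multline}
The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:cons}
Assume \textup{(C1)--(C3)}. If $K\to\infty$ and $\Delta\to0$, at any relative
rate, then $\wh\theta\convp\theta$.
\end{theorem}

\begin{theorem}\label{thm:clt}
Assume \textup{(C1)--(C5)}, and let $B=(Q\T\Omega Q)^{-1}Q\T\Omega$. If
$K\to\infty$ and $K\Delta^2\to0$, then
\[
\sqrt K\,(\wh\theta-\theta)\convd\mathcal N(0,\,B\Sigma B\T).
\]
For $m=p$ the covariance is $Q^{-1}\Sigma Q^{-\top}$. If $\Sigma$ is positive
definite, the weight $\Omega=\Sigma^{-1}$ gives the covariance
$(Q\T\Sigma^{-1}Q)^{-1}$, which is the smallest over all weights.
\end{theorem}

\subsection{Size of the quadrature error}

Conditioning on the past turns the rough path into a differentiable curve $\mu$,
and turns Eq.~\eqref{eq:rho} into a Riemann sum of $-(\phi\mu)'$, whose integral
is zero. This yields the following result, in which $Df$ is the Jacobian and
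$\Lgen f=Df\,f+\frac12\sum_{i,j}(\sigma\sigma\T)_{ij}\partial_i\partial_jf$.

\begin{proposition}\label{prop:quad}
Assume \textup{(C1)--(C2)}. Then \textup{(C5)} holds in each of the following
cases.
\begin{enumerate}
\item[\textup{(a)}] $X$ is a reversible Markov process for $(\F_t)$.
\item[\textup{(b)}] $f$ is $C^2$, $Df\,\sigma\in L^2(\pi)$, and for some
$\nu\ge2$ we have $\Lgen f\in L^{\nu/(\nu-1)}(\pi)$ and $\wt h(Y_0)\in L^\nu$
for every term $h$ in the instruments.
\item[\textup{(c)}] $R$ is nonsingular and the variables in \textup{(C2)} belong
to $L^4$.
\end{enumerate}
Condition \textup{(C4)} holds whenever the variables in \textup{(C2)} belong
to~$L^4$.
\end{proposition}

Case (a) includes nondegenerate scalar diffusions and case (b) includes all
affine drifts, with no moment beyond (C2). Case (b) also includes polynomial and
trigonometric terms, for any $R$, when $X_0$ and $\sigma(X_0)$ have all moments.
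Case (c) assumes no smoothness of $f$ or $\sigma$. Fourth-order moments already
enter the proof in~\cite{RBD}, which takes covariances of the products of
instruments and regressors.

\subsection{Relation to the original hypotheses}
\label{sec:relation}

The theorems of~\cite{RBD} assume a stationary $\beta$-mixing process with
$\sum_u\beta(u)^{1-2/\nu}<\infty$, candidates with moments of order $\nu>2$, and
a nonsingular $Q$. They require $K\Delta^2\to0$ and
$\|R\|_{\mathrm{op}}\Delta/(\sigma_{\min}^2T_w^2)\to0$, where $\sigma_{\min}^2$
is the ellipticity constant, and for normality a finite positive definite
$\Sigma$. Mixing implies (C1), and we use neither its rate nor $\sigma_{\min}$.
The next three remarks identify (C2), (C4), and (C5) in the setting
of~\cite{RBD}, so that Theorems~\ref{thm:cons} and~\ref{thm:clt} contain the
original results.

\begin{remark}[Integrability]\label{rem:int}
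In~\cite{RBD} the stochastic integral is treated throughout as a martingale.
Given second moments of $X_0$ and $f(X_0)$, this is equivalent to
$\sigma(X_0)\in L^2$. The condition is not listed there, but consistency can
fail without it (Appendix~\ref{app:example}). We apply the moment hypothesis to
the debiased candidates, which are what the estimator evaluates. It is
equivalent to the same hypothesis on the $h(X_0)$ for trigonometric terms and
for polynomial libraries closed under differentiation. With the symmetric bumps
of~\cite{RBD}, the response needs no moment of $X_0$. Indeed
$\sum_n\phi'(n\Delta)=0$, so $X_t$ may be replaced in $b_k$ and $\wh b_k$ by the
square-integrable increment $X_t-X_{a_k}$.
\end{remark}

\begin{remark}[The covariance]
In~\cite{RBD}, $\Sigma$ denotes $\Var(\wh\xi_1)$. This depends on $\Delta$, and
the proof there identifies its limit with the continuous-time value, which is
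(C4). No other limit could make the theorem true. If $K$ grows so slowly that
$\sqrt K\,\|\wh\xi_1-\xi_1\|_1\to0$, the hats can be dropped outright, and the
limit law is determined by $\Var(\xi_1)$.
\end{remark}

\begin{remark}[The quadrature error]
The $O(\Delta)$ size of $\rho_k$ is taken as given in~\cite{RBD}. It is stated
without derivation in Section~4.1 there and recalled in the statement of
Theorem~1. The proof of Theorem~2 uses it in the form that
$K^{-1/2}\sum_k\wh Z_k\T\rho_k$ has mean $O(\sqrt K\Delta)$ and variance
$O(\Delta^2)$. Taking $K=1$ gives $\|\wh Z_1\T\rho_1\|_2=O(\Delta)$, which
implies (C5) by stationarity and the conditional Jensen inequality. Outside the
cases of Proposition~\ref{prop:quad} we retain this weaker form of the premise,
and we do not claim that it follows from the other conditions.
\end{remark}

\begin{remark}[Varying noise and inexact debiasing]
The proofs of both theorems allow $R$ to depend on $\Delta$, provided
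$\Delta\|\wt h(Y_0)-h(X_0)\|_2^2\to0$ for each term. For affine terms this reads
$\|R\|_{\mathrm{op}}\Delta\to0$. If Eq.~\eqref{eq:deconv} holds only up to an
error of norm $\epsilon\to0$ in $L^2(\pi)$, the grid sums and the conditional
means of the scores change by $O(\epsilon)$. Theorem~\ref{thm:cons} is
unaffected, and Theorem~\ref{thm:clt} holds if $\sqrt K\epsilon\to0$. For
$\epsilon=O(\|R\|_{\mathrm{op}}^2)$ this is the side condition given
in~\cite{RBD}.
\end{remark}

\section{Discussion}

Eq.~\eqref{eq:key} separates the two costs of observing the path imperfectly.
The unpredictable part of the error, which includes the measurement noise, only
has to vanish in mean square on one window. A rate is needed for the predictable
part alone. Since ellipticity plays no role, the theorems also apply, subject to
relevance, to the Cox--Ingersoll--Ross and underdamped Langevin examples that
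Remark~5 of~\cite{RBD} leaves to numerical evidence.

The same inequality shows that the rate $K\Delta^2\to0$ can sometimes be
relaxed. For an affine drift and the bumps of~\cite{RBD}, the function
$(\phi\mu)'$ in Eq.~\eqref{eq:riemann} is smooth on the window and vanishes at
both ends. The sum is then a trapezoidal rule with error $O(\Delta^2)$, so
$K\Delta^4\to0$ suffices. Like the two original theorems, ours do not address
estimation of $R$ or $\sigma$, or data-driven choices of the windows.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Convergence of the grid sums}

\begin{lemma}\label{lem:grid}
Let $X$ be stationary, $q\in\{2,4\}$, and $\wt h(Y_0)\in L^q$. Then
$t\mapsto h(X_t)$ is continuous in $L^q$, and $\wh I_1(w,h)\to I_1(w,h)$ in
$L^q$ as $\Delta\to0$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $h\in L^q(\pi)$. Continuity is clear for bounded
continuous $h$. It extends to general $h$ by approximation in $L^q(\pi)$, which
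is uniform in $t$ by stationarity. Hence the Riemann sums
$\Delta\sum_nw(t_n-a_1)h(X_{t_n})$ converge to $I_1(w,h)$ in $L^q$.

These differ from $\wh I_1(w,h)$ by a sum of $O(1/\Delta)$ variables $U_n$ with
$\|U_n\|_q=O(\Delta)$. Given $\F_\infty$, the $U_n$ are independent, and they
are centered by Eq.~\eqref{eq:deconv}. Expanding the power gives
$\E(\sum_nU_n)^q\le3(\sum_n\|U_n\|_q^2)^{q/2}\to0$.
\end{proof}

\subsection{The two limit theorems}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By Lemma~\ref{lem:grid} and the Cauchy--Schwarz inequality,
$\wh Z_1\T\wh A_1\to Z_1\T A_1$ and $\wh\xi_1\to\xi_1$ in $L^1$. By stationarity
the $L^1$ errors are the same in every window, so they also bound the errors of
the averages over $k\le K$. Birkhoff's theorem, applied to the averages without
hats, now gives
\begin{equation}\label{eq:lln}
\wh Q\convp Q,\qquad \frac1K\sum_{k\le K}\wh\xi_k\convp\E[\xi_1].
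\end{equation}
By (C3), $\wh B$ exists with probability tending to one, and $\wh B\convp B$.
Since $\sigma(X_0)\in L^2$, we have $\E[\varepsilon_k\mid\F_{a_k}]=0$. As $Z_k$
is $\F_{a_k}$-measurable, also $\E[\xi_k\mid\F_{a_k}]=0$. The claim follows from
Eq.~\eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Dropping the hats.}
Let $\G_k$ be generated by $\F_{a_k}$ and the errors $\eta_n$ with
$t_n\le a_k$. The instrument $\wh Z_k$ is $\G_k$-measurable. The residual
$\wh b_k-\wh A_k\theta$ involves only later errors, and by
Eq.~\eqref{eq:deconv} averaging over them turns it into $\varepsilon_k+\rho_k$.
Since the errors are independent of $\F_\infty$, it follows that
\[
\E[\wh\xi_k-\xi_k\mid\G_k]=r_k .
\]
The variables $\wh\xi_k-\xi_k-r_k$ are $\G_{k+1}$-measurable and centered given
$\G_k$. They are therefore orthogonal, and each has $L^2$ norm at most
$\|\wh\xi_1-\xi_1\|_2$. This proves Eq.~\eqref{eq:key}.

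The second term in that bound is $O(\sqrt K\Delta)$ by (C5). For the first, the
$L^1$ convergence of $\wh\xi_1$ and (C4) give $\|\wh\xi_1\|_2\to\|\xi_1\|_2$,
while Fatou's lemma gives $\liminf\|\wh\xi_1+\xi_1\|_2\ge2\|\xi_1\|_2$. The
parallelogram law then forces $\|\wh\xi_1-\xi_1\|_2\to0$.

\emph{The normal limit.}
Fix $u\in\R^m$ and put $v=u\T\Sigma u$. Define the adapted process
\[
H_t=\frac1{\sqrt K}\sum_{k\le K}u\T Z_k\T\phi(t-a_k)\,\sigma(X_t),
\]
and let $M_t=\int_0^tH_s\dd W_s$. By Eq.~\eqref{eq:weak},
$M_\infty=K^{-1/2}\sum_{k\le K}u\T\xi_k$. The target windows do not overlap, so
\[
\langle M\rangle_\infty=\frac1K\sum_{k\le K}
\int\bigl|u\T Z_k\T\phi(t-a_k)\sigma(X_t)\bigr|^2\dd t .
\]
Each summand has mean $v$, by the It\^o isometry conditional on $\F_{a_k}$.
Birkhoff's theorem gives $\langle M\rangle_\infty\to v$ almost surely.

By It\^o's formula, $\exp(iM+\frac12\langle M\rangle)$ is a local martingale.
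Stop it when $\langle M\rangle$ reaches $v+1$. It is then bounded by
$e^{(v+1)/2}$, so its terminal value has mean one. That value differs from
$e^{iM_\infty+v/2}$ by a uniformly bounded quantity that tends to zero in
probability. Hence $\E[e^{iM_\infty}]\to e^{-v/2}$ for every $u$, that is,
\[
\frac1{\sqrt K}\sum_{k\le K}\xi_k\convd\mathcal N(0,\Sigma).
\]
Eqs.~\eqref{eq:error} and~\eqref{eq:key}, with $\wh B\convp B$, give the stated
limit. For $m=p$ we have $B=Q^{-1}$.

\emph{The optimal weight.}
Let $G_*=(Q\T\Sigma^{-1}Q)^{-1}$. The weight $\Sigma^{-1}$ gives the matrix
$B_*=G_*Q\T\Sigma^{-1}$. For every weight $BQ$ is the identity, so
$B\Sigma B_*\T=G_*$, and in particular $B_*\Sigma B_*\T=G_*$. Therefore
\[
B\Sigma B\T-G_*=(B-B_*)\Sigma(B-B_*)\T\succeq0 .\qedhere
\]
\end{proof}

\subsection{The quadrature bound}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Fix $k$; no constant below depends on it. Let
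$\mu(t)=\E[X_{a_k+t}\mid\F_{a_k}]$. By Eq.~\eqref{eq:state} and
Lemma~\ref{lem:grid}, $\mu$ is a $C^1$ curve in $L^2$ with
$\mu'(t)=\E[f(X_{a_k+t})\mid\F_{a_k}]$, and both $\mu$ and $\mu'$ are bounded in
$L^2$. Condition Eq.~\eqref{eq:rho} on $\F_{a_k}$ and use
$\phi(0)=\phi(T_w)=0$ to obtain
\begin{multline}\label{eq:riemann}
\E[\rho_k\mid\F_{a_k}]\\
=\int_0^{T_w}(\phi\mu)'(t)\dd t
-\Delta\sum_{0\le t_n<T_w}(\phi\mu)'(t_n).
\end{multline}
Take $\nu=2$ in case (a) and $\nu=4$ in case (c), and let
$\nu'=\nu/(\nu-1)\le2$. If $(\phi\mu)'$ is Lipschitz in $L^{\nu'}$, the right
side is $O(\Delta)$ in $L^{\nu'}$. Since $\wh Z_k$ is bounded in $L^\nu$,
H\"older's inequality then gives (C5). Now $(\phi\mu)'=\phi'\mu+\phi\mu'$, and
$\phi'\mu$ is Lipschitz in $L^2$. It remains to treat $\phi\mu'$.

In case (a), $\mu'(t)=(P_tf)(X_{a_k})$, where the transition operators $P_t$
form a strongly continuous semigroup of self-adjoint contractions on
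$L^2(\pi)$. The spectral theorem and the bound $\lambda e^{-\lambda t}\le1/t$
give $\|\mu''(t)\|_2\le\|f(X_0)\|_2/t$ for $t>0$. As $|\phi(t)|\le Ct$, the
derivative of $\phi\mu'$ is bounded in $L^2$.

In case (b), apply It\^o's formula to $f(X)$. Its stochastic integral is a
martingale because $Df\,\sigma\in L^2(\pi)$, so
$\|\mu'(t)-\mu'(s)\|_{\nu'}\le|t-s|\,\|\Lgen f(X_0)\|_{\nu'}$.

In case (c), $f$ is the convolution of $\wt f=\wt g\theta$ with a Gaussian
density. Up to a smooth factor this is a Laplace transform that converges
everywhere, so it may be differentiated under the integral. Each partial
derivative of $f$ thus has the form $\E[\wt f(x+\eta_0)S(\eta_0)]$ for a
polynomial $S$. By H\"older's inequality the fourth power of its norm is at most
$C\E|\wt f(x+\eta_0)|^4$, so it lies in $L^4(\pi)$. Together with
$\sigma\in L^4(\pi)$, this gives $Df\,\sigma\in L^2(\pi)$ and
$\Lgen f\in L^{4/3}(\pi)$, and case (b) applies.

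Finally, under fourth moments Lemma~\ref{lem:grid} shows that $\wh Z_1$,
$\wh A_1$, and $\wh b_1$ converge in $L^4$. Hence $\wh\xi_1\to\xi_1$ in $L^2$,
which gives (C4).
\end{proof}

\section{Inconsistency without a second moment}
\label{app:example}

This appendix supports Remark~\ref{rem:int} and is not used in the proofs. The
mechanism is volatility-induced stationarity~\cite{CHLS,AJMR}. Take $d=p=m=1$,
$g(x)=x$, $\theta=0$, and
\[
\dd X_t=(1+X_t^2)^2\dd W_t .
\]
Let $Z_k=I_k(\psi,g)$, with $\phi$ and $\psi$ nonnegative and not identically
zero. This driftless scalar diffusion does not explode, and it is reversible for
its normalized speed measure $\pi(\mathrm dx)\propto(1+x^2)^{-4}\dd x$. Start it
from $\pi$. Then $X_0$ has moments of every order below seven and
$\sigma_{\min}=1$, but $\sigma(X_0)\notin L^2$.

The process is exponentially $\beta$-mixing. For $V(x)=(1+x^2)^{1/4}$ one
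computes
\[
\tfrac12\sigma^2V''=\tfrac18(2-x^2)(1+x^2)^{9/4}\le C-V .
\]
The transition density is positive and continuous, so compact sets are petite
for every skeleton chain. By~\cite[Theorem~6.1]{MT}, these two properties imply
$\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\le C'V(x)e^{-\kappa t}$ for some $\kappa>0$.
Integrating against $\pi$ bounds $\beta(t)$.

By the spectral theorem,
$c(u)=\E[X_0X_u]=\int e^{-\lambda u}\gamma(\mathrm d\lambda)$ for a nonzero
finite measure $\gamma$ on $[0,\infty)$. It has no atom at zero, because $X$ is
centered and ergodic. Thus $c>0>c'$ on $(0,\infty)$. Integrating by parts in $t$
for the second line, we find
\begin{align*}
Q&=\iint\psi(s)\phi(t)\,c(t-s)\dd s\dd t>0,\\
\E[Z_1b_1]&=\iint\psi(s)\phi(t)\,c'(t-s)\dd s\dd t<0 .
\end{align*}
The mixing, moment, ellipticity, and relevance hypotheses listed in~\cite{RBD}
are therefore all satisfied. The derivation of Eq.~\eqref{eq:lln} did not use
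$\sigma(X_0)\in L^2$, so it still applies and gives
$\wh\theta\convp\E[Z_1b_1]/Q<0$, although $\theta=0$.

\end{document}
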